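\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lemma}[theo]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HypD}{\mathbb{H}^D}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Rinj}{R_{\mathrm{inj}}}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\TC}{TC}

\title{A short analysis of the Union-Find decoder\\ for expander, hyperbolic and toric codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Delfosse, Londe and Beverland showed that, given a perfect syndrome, their Union-Find decoder corrects $An^\alpha$ adversarial $X$ errors on quantum expander codes, toric codes and hyperbolic codes of length $n$, for some $A,\alpha>0$.
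We give a short and elementary proof of this theorem.
The hyperbolic codes considered have qubits on cells of dimension at least two, bounded geometry and logarithmic injectivity radius.
The original argument relies on volume bounds for minimal varieties.
We replace them by a geometric series in the hyperbolic case and by a telescoping sum in the toric case.
The proof needs neither a prior bound on the distance of hyperbolic codes nor a description of the logical operators of toric codes.
\end{abstract}

\section{Introduction}

Quantum Low Density Parity Check (LDPC) codes protect information with checks that each involve only a few qubits.
Their decoders are often designed for one construction at a time.
The Union-Find decoder is an exception.
It was introduced for surface codes by Delfosse and Nickerson~\cite{DN} and extended to all stabilizer codes by Delfosse, Londe and Beverland~\cite{DLB}.
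It enlarges a neighborhood of the syndrome until this neighborhood contains a correction.

\medskip
The main theorem of~\cite{DLB} states that, with a perfect syndrome, this decoder corrects a polynomial number of errors in three settings:
locally testable codes with polynomial distance, including quantum expander codes;
hyperbolic codes with logarithmic injectivity radius and qubits on cells of dimension at least two;
and toric codes, for which the bound is of order $L^{i/2}$ with qubits on the $i$-cells of a torus of side $L$.
In this article, we give a simpler proof.
The precise statement is Theorem~\ref{theo:main}, and the bounded geometry that we ask of hyperbolic cellulations is discussed in Section~\ref{sec:manifolds}.

\medskip
The analysis in~\cite{DLB} bounds the {\em covering radius} of an error, which is the largest distance from one of its qubits to its syndrome.
For locally testable codes, this is done by counting qubits in growing balls.
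For hyperbolic codes, it uses Anderson's theorem on the volume of minimal varieties~\cite{Anderson}, and the conclusion also requires the distance bound of Guth and Lubotzky~\cite{GL}.
For toric codes, the Euclidean counterpart of Anderson's theorem is combined with a basis of logical operators and an estimate of their intersections with balls.

\medskip
We keep the ball-growing argument, in a condensed form, and we dispense with the other ingredients by means of two observations.
First, ball growing only needs soundness inside a ball of logarithmic radius, and it bounds the minimum distance at the same time.
Hyperbolic codes have this local soundness because the radial projections of a curve onto concentric spheres shrink geometrically.
Hyperbolic codes and expander codes are therefore covered by a single proposition.
Second, on the torus, a chain $x$ that avoids the marked cells of a coarse grid satisfies $x = H\partial x+\partial Hx$ for an explicit local map $H$.
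Applied to the error, this identity shows that the decoder stops early.
Applied to the residual error, it shows that the decoder succeeds.

\medskip
These ideas have well-known ancestors.
Our toric identity is a discrete form of the deformation of Federer and Fleming~\cite{FF}, whose use for bounding filling radii is classical, as is filling by cones~\cite{Gromov}.
Linear filling inequalities in negative curvature are also known.
Lang~\cite{Lang} and Mineyev~\cite{Mineyev} proved them for hyperbolic groups, and Benjamini and Eldan~\cite{BE} gave a linear bound on the volume of hyperbolic convex hulls.
Closest to our use of them, Hastings~\cite{Hastings} filled the syndromes of 4D hyperbolic codes by deforming minimal surfaces onto the cellulation.
We do not claim these inequalities as new, and we prove the one we need directly.
Soundness modulo stabilizers, as used below, is a local form of linear confinement~\cite{QVRC}.

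\medskip
Later work has addressed related questions for other algorithms.
Krishna, Livni Navon and Wootters~\cite{KLW} convert errors into erasures for quantum expander codes with a different growth rule.
Yoshida, Lake and Yamasaki~\cite{YLY} prove a threshold for the original Union-Find decoder on the surface code.
Midha, Gopalakrishnan and Abanin~\cite{MGA} design a local decoder for codes with linear confinement.
We know of no other proof of the theorem of~\cite{DLB}.

\medskip
Section~\ref{sec:background} fixes the notation, and Section~\ref{sec:decoder} describes the decoder and states the theorem.
Its three cases are proven in Sections~\ref{sec:sound}, \ref{sec:hyp} and~\ref{sec:toric}.
An appendix, which is not needed for the theorem, shows that the toric constant can be chosen independently of the dimension of the torus.

\section{Background and notation} \label{sec:background}

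\subsection{Codes and Tanner graphs}

We consider $X$ errors in a CSS code of length $n$.
The {\em Tanner graph} $T$ joins each $Z$ check to the qubits on which it acts, and $\delta\geq2$ denotes an upper bound on its degree.
We write $B_T(S,r)$ for the set of nodes within distance $r$ of a node or a set of nodes $S$.

\medskip
An {\em error} is a set $x$ of qubits, and sets are added modulo 2.
The {\em syndrome} $\sigma(x)$ consists of the checks with an odd number of neighbors in $x$, so that $|\sigma(x)|\leq\delta|x|$.
A {\em stabilizer} is a sum of supports of $X$ checks, and it has empty syndrome.
Two errors are {\em equivalent} if their sum is a stabilizer.
The distance $d=d_X$ is the least weight of an error with empty syndrome that is not a stabilizer.

\medskip
We call an error {\em minimal} if no equivalent error is lighter.
Every subset $y$ of a minimal error $x$ is minimal.
Indeed, a stabilizer $s$ with $|y+s|<|y|$ would give $|x+s|\leq|x\setminus y|+|y+s|<|x|$.

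\subsection{Locally testable codes and expander codes} \label{sec:ltc}

A code has {\em soundness} $(\eta,m)$, where $\eta>0$, if $|\sigma(y)|\geq\eta|y|$ whenever $|y|\leq m$ and $y$ is a lightest error with its syndrome.\footnote{This is the inequality used in the proof of~\cite[Proposition~6.1]{DLB}. We follow the numbering of the March 2021 version of that article.}
A family of codes is {\em locally testable} if $\eta$ is constant and $m=n^{\Omega(1)}$.

\medskip
A {\em quantum expander code}~\cite{LTZ} is the hypergraph product with itself of a biregular bipartite graph whose two sides have sizes $n_1,n_2$ and fixed degrees $\Delta_1,\Delta_2$.
Every set $S$ of at most $\gamma_jn_j$ vertices on side $j$ is required to have at least $(1-\epsilon_j)\Delta_j|S|$ neighbors, where $\gamma_j>0$ and $\epsilon_j<1/6$ are constants.
The code has bounded degree and length $n=n_1^2+n_2^2$.
Like~\cite{DLB}, we use the known robustness of these codes~\cite[Corollary~9]{LTZ}:
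\begin{equation} \label{eq:LTZ}
|\sigma(y)|\geq|y|/3
\quad\text{for every minimal error $y$ with } |y|<\min(\gamma_1n_1,\gamma_2n_2).
\end{equation}

\subsection{Topological codes} \label{sec:manifolds}

Consider a cellulation of a closed $D$-manifold by polytopes, with a qubit on each $i$-cell.
Chains are finite and have coefficients in $\Z_2$.
An error is an $i$-chain $x$, its syndrome is its boundary $\partial x$, and the stabilizers are the boundaries of $(i+1)$-chains.
The {\em toric code} $\TC(D,i)$ comes from the tiling of $\R^D/(L\Z)^D$ by unit cubes.
Its length is $n=\binom Di L^D$.

\medskip
A {\em hyperbolic code} comes from a closed manifold $\cM=\HypD/G$.
The {\em injectivity radius} $\Rinj$ is the supremum of the radii $\rho$ such that every ball of radius $\rho$ in $\HypD$ projects injectively to $\cM$.
The cellulation of $\cM$ lifts to $\HypD$.
A family has {\em bounded geometry} if, in the lifted cellulations and uniformly over the family,
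\begin{itemize}
\item the diameters of the cells and the lengths of the edges are at most a constant $a$;
\item for each $\rho$, a ball of radius $\rho$ meets at most a constant number $b(\rho)$ of cells.
\end{itemize}
The Tanner graphs then have bounded degree.
Averaging the second condition over all unit balls gives $n=O(\Vol\cM)$.

\medskip
In~\cite{DLB}, the volumes of the cells of each dimension lie between two positive constants and the codes are LDPC.
For a cellulation, we take the LDPC condition to mean that every cell has a bounded number of faces.
(Some regularity of this kind is implicit in~\cite{DLB}, where balls of $T$ are compared with balls of $\cM$.)
Bounded geometry follows.
Indeed, a polytope with boundedly many edges of bounded length has bounded diameter.
The $D$-cells meeting a ball of radius $\rho$ then fit in a ball of radius $\rho+a$, so comparing volumes bounds their number.
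Bounded geometry also holds whenever all the members of the family cover one fixed cellulated manifold, as in~\cite{GL}, or are quotients of one regular tiling, as in~\cite{LL}.

\section{The Union-Find decoder} \label{sec:decoder}

Given a syndrome $\sigma$, a {\em valid correction} in a set $K$ of nodes of $T$ is an error $y$ such that $B_T(y,1)\subseteq K$ and $\sigma(y)=\sigma\cap K$.
The decoder~\cite[Algorithm~1]{DLB} proceeds as follows.
\begin{enumerate}
\item Start from $\cE=\sigma$.
\item As long as some connected component of $\cE$ has no valid correction, replace $\cE$ by $B_T(\cE,1)$.
\item Choose any valid correction in each component and output their union $\tilde x$.
\end{enumerate}
The output has syndrome $\sigma$.
The decoder {\em corrects} $x$ if, on input $\sigma(x)$, the residual error $x+\tilde x$ is a stabilizer for all choices in the last step.
This property depends only on the equivalence class of $x$, and it holds for the empty error.

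\begin{theo}[Delfosse, Londe and Beverland] \label{theo:main}
For each of the following families, there are constants $A,\alpha>0$ such that the decoder corrects every $X$ error of weight at most $An^\alpha$.
\begin{enumerate}
\item[(a)] Locally testable codes with bounded degree and $d=n^{\Omega(1)}$, and quantum expander codes.
\item[(b)] Hyperbolic codes of fixed dimension $D\geq3$ with qubits on $i$-cells, $2\leq i\leq D-1$, with bounded geometry and $\Rinj=\Omega(\log\Vol\cM)$.
\item[(c)] Toric codes $\TC(D,i)$ with fixed $D$ and $1\leq i\leq D-1$. Here one can take $\alpha=i/(2D)$, which gives a weight of order $L^{i/2}$.
\end{enumerate}
\end{theo}

As in~\cite{DLB}, $Z$ errors are handled by exchanging $X$ and $Z$, provided that the exchanged code satisfies the same hypotheses.
For topological codes, this means passing to the dual cellulation and replacing $i$ by $D-i$.

\medskip
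We use only one property of the algorithm.

\begin{lemma} \label{lemma:stop}
If $B_T(\sigma,r)$ contains an error $y$ with syndrome $\sigma$, then $\tilde x\subseteq B_T(\sigma,r+1)$.
\end{lemma}

\begin{proof}
Each qubit of $y$ lies, together with all its checks, in a single component of $B_T(\sigma,r+1)$.
Hence $y\cap K$ is a valid correction in each component $K$, and the growth stops after at most $r+1$ rounds.
\end{proof}

\section{Covering radius of locally sound codes} \label{sec:sound}

In this section, we show that soundness inside balls of logarithmic radius controls both the distance and the decoder.
Fix $\eta>0$ and put
$$
\mu=1+\frac\eta\delta,
\qquad
\beta=\frac1{1+2\log_\mu\delta},
\qquad
\tau(w)=\lfloor\log_\mu w\rfloor+1 .
$$
The next lemma is a local version of the argument of~\cite[Proposition~6.1]{DLB}, and the final count in the proposition after it follows~\cite[Proposition~4.2]{DLB}.

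\begin{lemma} \label{lemma:growth}
Let $x$ be a non-empty error and let $t=\tau(|x|)$.
Assume that $|\sigma(y)|\geq\eta|y|$ for all $q\in x$ and all $y\subseteq x\cap B_T(q,2t)$.
Then $x\subseteq B_T(\sigma(x),2t-1)$.
\end{lemma}

\begin{proof}
Suppose that no check of $\sigma(x)$ is within distance $2t-1$ of some $q\in x$, and let $x_k=x\cap B_T(q,2k)$.
For $k<t$, a check of $\sigma(x_k)$ is too close to $q$ to belong to $\sigma(x)$.
It therefore has a neighbor in $x\setminus x_k$, and this neighbor lies in $x_{k+1}$.
Since a qubit has at most $\delta$ checks,
\begin{equation} \label{eq:growth}
|x_{k+1}|\geq|x_k|+|\sigma(x_k)|/\delta .
\end{equation}
Thus $|x_{k+1}|\geq\mu|x_k|$, which leads to the contradiction $|x_t|\geq\mu^t>|x|$.
\end{proof}

\begin{prop} \label{prop:sound}
Let $w\geq1$.
Assume that $|\sigma(y)|\geq\eta|y|$ for every minimal error $y$ of weight at most $w$ that lies in a ball $B_T(q,2\tau(w))$ centered at a qubit.
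Then $d>w$, and the decoder corrects every error of weight at most $\min\big(w,(d/\delta^4)^\beta\big)$.
In particular, it corrects every error of weight at most $(w/\delta^4)^\beta$.
\end{prop}

\begin{proof}
Let $x$ be a non-empty minimal error of weight at most $w$, with syndrome $\sigma$, and let $t=\tau(|x|)$.
Subsets of $x$ are minimal, so Lemma~\ref{lemma:growth} gives $x\subseteq B_T(\sigma,2t-1)$.
In particular $\sigma$ is not empty, which proves that $d>w$.

By Lemma~\ref{lemma:stop}, both $x$ and $\tilde x$ lie in $B_T(\sigma,2t)$.
A ball of radius $2t$ has fewer than $\delta^{2t+1}$ nodes, so
$$
|x+\tilde x|<\delta^{2t+1}|\sigma|\leq\delta^{2t+2}|x|\leq\delta^4|x|^{1/\beta}.
$$
If $|x|\leq(d/\delta^4)^\beta$, the residual error has empty syndrome and weight less than $d$, so it is a stabilizer.
An arbitrary error is handled by passing to an equivalent minimal one.
\end{proof}

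\begin{coro} \label{cor:ltc}
For a code with degree at most $\delta$ and soundness $(\eta,m)$, the decoder corrects every error of weight at most $\min\big(m,(d/\delta^4)^\beta\big)$.
For quantum expander codes, it corrects every error up to a weight $\Omega(n^{\beta/2})$, where $\beta$ is computed with $\eta=1/3$.
\end{coro}

\begin{proof}
We may assume that the first bound is at least 1, in which case it is at most $w=\min(m,d/2)$.
A minimal error of weight at most $d/2$ is a lightest error with its syndrome, because a lighter one would differ from it on fewer than $d$ qubits and would be equivalent to it.
Hence Proposition~\ref{prop:sound} applies with this $w$.
For quantum expander codes, Eq.~\eqref{eq:LTZ} shows that it applies with $w=\frac12\min(\gamma_1n_1,\gamma_2n_2)=\Omega(\sqrt n)$.
\end{proof}

This proves Theorem~\ref{theo:main}(a).

\section{Local soundness of hyperbolic codes} \label{sec:hyp}

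To apply Proposition~\ref{prop:sound} to hyperbolic codes, we must fill a syndrome with a proportional number of cells.
We do not construct the filling.
We only count the cells near a cone over the syndrome, and homotopy invariance of homology~\cite{Hatcher} provides a filling among them.

\begin{lemma} \label{lemma:cone}
In a cellulation of $\HypD$ with bounded geometry, every cycle $s$ of dimension $j\geq1$ is the boundary of a chain of weight at most $C|s|$, where $C$ depends only on $a$ and $b$.
\end{lemma}

\begin{proof}
Let $S$ be the union of the closed cells of $s$.
The cells in each connected component of $S$ form a cycle, so we may assume that $S$ is connected and non-empty.
The edges of $S$ then form a connected graph $\Gamma$ of total length $\ell\leq a\,b(a)|s|$, and every point of $S$ is within distance $a$ of $\Gamma$.

Fix a point $o\in\Gamma$.
For $t\geq0$, let $\pi_t$ be the radial retraction of $\HypD$ onto the closed ball with center $o$ and radius $t$.
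In polar coordinates around $o$, the metric is $dr^2+\sinh^2r\,d\theta^2$.
Hence $\pi_t$ does not increase distances, and at radius $r>t$ it multiplies lengths by at most $\sinh t/\sinh r\leq e^{t-r}$.
Consider the set
$$
\Gamma^*=\pi_0(\Gamma)\cup\pi_1(\Gamma)\cup\pi_2(\Gamma)\cup\cdots .
$$
It is connected because each term is connected and contains $o$.
It consists of $\Gamma$ and, for each $k$, of the image under $\pi_k$ of the part of $\Gamma$ where $r>k$.
Its length is therefore at most
$$
\int_\Gamma\Big(1+\sum_{0\leq k<r}e^{k-r}\Big)
\leq\Big(1+\frac{1}{1-e^{-1}}\Big)\ell
\leq3\ell .
$$
It follows that $\Gamma^*$ is covered by at most $3\ell+1$ balls of radius 2.
Indeed, take as centers a maximal set of points of $\Gamma^*$ at mutual distance at least 2.
If there are several centers, the open unit balls around them are disjoint and, by connectedness, each contains a part of $\Gamma^*$ of length at least 1.

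The cone $\bigcup_{t\geq0}\pi_t(S)$ lies within distance $a+1$ of $\Gamma^*$, as one sees by rounding $t$ down to an integer and moving from $S$ to $\Gamma$.
Let $Y$ be the subcomplex formed by the cells that meet this cone and by their faces.
It is covered by at most $3\ell+1$ balls of radius $2a+3$, so it has at most $(3\ell+1)\,b(2a+3)\leq C|s|$ cells.
The maps $\pi_t$ contract $S$ to a point inside $Y$.
Since $j\geq1$, the class of $s$ in $H_j(Y;\Z_2)$ is zero, which means that $s$ is the boundary of a set of cells of $Y$.
\end{proof}

\begin{prop} \label{prop:hyp}
Consider a family of $D$-dimensional hyperbolic codes with bounded geometry and qubits on $i$-cells, where $2\leq i\leq D-1$.
There are constants $c,\kappa>0$ such that the decoder corrects every error of weight at most $c\,e^{\kappa\Rinj}$.
\end{prop}

\begin{proof}
Let $y\subseteq B_T(q,2t)$ be a minimal error, where $q$ is a qubit and $a(t+1)<\Rinj$.
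The cells of $y$ lie in a ball of $\cM$ of radius $a(t+1)$, so $y$ lifts to a chain $\hat y$ of $\HypD$ with $|\partial\hat y|=|\sigma(y)|$.
Since $i-1\geq1$, Lemma~\ref{lemma:cone} provides a chain $u$ with $\partial u=\partial\hat y$ and $|u|\leq C|\sigma(y)|$.
The cycle $\hat y+u$ is a boundary in $\HypD$, so the projection of $u$ to $\cM$ is equivalent to $y$.
Projection does not increase weights, and therefore $|y|\leq C|\sigma(y)|$ by minimality.

Take $\eta=1/C$ and $w=\mu^{\Rinj/a-3}$, so that $a(\tau(w)+1)<\Rinj$.
If $w\geq1$, Proposition~\ref{prop:sound} shows that every error of weight at most $(w/\delta^4)^\beta$ is corrected.
If $w<1$, the same statement is trivial.
This bound has the required form.
\end{proof}

Since $n=O(\Vol\cM)$, this proves Theorem~\ref{theo:main}(b).

\section{Correctability of toric codes} \label{sec:toric}

The torus is a product of $D$ cycles of length $L$.
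Its cells are the products $c(p,I)$, with {\em base point} $p\in\Z_L^D$ and $I\subseteq\{1,\dots,D\}$, whose $j$-th factor is the edge $[p_j,p_j+1]$ if $j\in I$ and the vertex $p_j$ otherwise.
The space of chains is the tensor product of those of the $D$ cycles, and $\partial$ is the sum of the boundary maps of the $D$ factors.

\medskip
One step in the Tanner graph changes each coordinate of the base point by at most 1.
Conversely, two steps from a qubit $c(p,I)$ suffice to exchange one element of $I$, or to move $p$ by one unit in a direction of $I$.
Adjusting the coordinates one at a time, we see that a check and a qubit whose base points differ by at most $R\geq1$ in each coordinate are at distance at most
\begin{equation} \label{eq:dist}
1+D(2+2R)+2i\leq6DR .
\end{equation}

\subsection{Sweeping a chain}

Let $1\leq R\leq L$ be an integer and let $v\in\Z_L^D$.
The {\em grid} with spacing $R$ and offset $v$ marks, in the $j$-th cycle, the edges starting at $v_j+kR$ for $0\leq k<\lceil L/R\rceil$.
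A cell of the torus is {\em marked} if all its edge factors are marked.

\begin{lemma} \label{lemma:sweep}
For each grid with spacing $R$, there is a linear map $H$ on chains, raising the dimension by one, such that every chain $x$ without marked cells satisfies
\begin{equation} \label{eq:sweep}
x=H\partial x+\partial Hx .
\end{equation}
For each cell $c$, the base points of the cells of $Hc$ differ from that of $c$ by less than $R$ in each coordinate.
\end{lemma}

\begin{proof}
Deleting the marked edges cuts the $j$-th cycle into paths with at most $R$ vertices.
Let $h_j$ send a vertex to the sum of the edges that precede it in its path, and let it send every edge to 0.
The map $f_j=1+\partial h_j+h_j\partial$ commutes with $\partial$.
It vanishes on an unmarked edge $e$ because $h_j\partial e=e$.
It sends a vertex to the first vertex of its path, and a marked edge $[u,u+1]$ to $[u,u+1]+h_j(u)$.
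Thus $h_j$ and $f_j$ both move base points by less than $R$.
Define
$$
H=\sum_{j=1}^D f_1\otimes\dots\otimes f_{j-1}\otimes h_j\otimes1\otimes\dots\otimes1 .
$$
In the $j$-th term, all factors other than $h_j$ commute with $\partial$.
We obtain the telescoping sum
$$
\partial H+H\partial
=\sum_{j=1}^D f_1\otimes\dots\otimes f_{j-1}\otimes(1+f_j)\otimes1\otimes\dots\otimes1
=1+f_1\otimes\dots\otimes f_D .
$$
The last product vanishes on every cell that has an unmarked edge factor.
\end{proof}

\subsection{Correctability bound}

We now use Eq.~\eqref{eq:sweep} twice, each time with a uniformly random offset.

\begin{prop} \label{prop:toric}
For $1\leq i\leq D-1$, the decoder corrects every error of $\TC(D,i)$ whose weight $w$ satisfies
$\binom Di(51D)^i\,w^2<L^i$.
\end{prop}

\begin{proof}
Let $x$ be such an error, with $w\geq1$ and syndrome $\sigma$.
Put $R=\lfloor2w^{1/i}\rfloor+1$, so that $R\leq3w^{1/i}\leq L$.
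For a random grid with spacing $R$, the expected number of marked cells in $x$ is
$$
w\big(\lceil L/R\rceil/L\big)^i\leq w(2/R)^i<1 .
$$
Hence some grid marks no cell of $x$.
Taking boundaries in Eq.~\eqref{eq:sweep} shows that the error $H\sigma$ has syndrome $\sigma$, and it lies in $B_T(\sigma,6DR)$ by Eq.~\eqref{eq:dist}.
By Lemma~\ref{lemma:stop}, the residual error $z=x+\tilde x$ lies in $B_T(x,6DR+2)$.
Its base points are therefore covered by $w$ boxes, in each of which a coordinate takes at most $12DR+5\leq17DR$ values.

Now take a random grid with spacing $L$.
It marks $c(p,I)$ exactly when $p_j=v_j$ for all $j\in I$.
By a union bound over the boxes and over the sets $I$ of size $i$, it marks a cell of $z$ with probability at most
$$
w\binom Di\Big(\frac{17DR}L\Big)^i\leq\binom Di\frac{(51D)^i\,w^2}{L^i}<1 .
$$
Hence Eq.~\eqref{eq:sweep} applies to $z$ for some grid, with a map $H'$.
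Since $\partial z=0$, it reads $z=\partial H'z$, so $z$ is a stabilizer.
\end{proof}

Since $n=\binom DiL^D$, this proves part (c) and completes the proof of Theorem~\ref{theo:main}.

\section{Conclusion}

We recovered the polynomial decoding radius of the Union-Find decoder from a count of qubits in balls, a length estimate in hyperbolic space and a chain identity on the torus.
Apart from textbook facts, the only result imported in the proof of Theorem~\ref{theo:main} is Eq.~\eqref{eq:LTZ}, which serves, as in~\cite{DLB}, to check that quantum expander codes are sound.
We did not optimize the exponents in cases (a) and (b), and our analysis does not address random errors or noisy syndromes.

\appendix

\section{Appendix: A toric constant independent of $D$}

The constant in Proposition~\ref{prop:toric} depends on $D$, which is fixed in Theorem~\ref{theo:main}.
Proposition~7.5 of~\cite{DLB} is stated with a constant depending only on $i$, although it is derived from a covering radius bound whose constant may depend on $D$.
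For completeness, we prove this refinement.
We use a theorem of Dotterrer~\cite[Theorem~3.2]{Dotterrer}: for each $k\geq1$ there is a constant $c_k$ such that every cellular $\Z_2$-cycle $s$ of dimension $k$ in a cube $[0,1]^N$, for any $N$, bounds a chain of weight at most $c_k|s|^{(k+1)/k}$.

\begin{prop}
For each $i\geq2$ there is $c>0$ such that, for all $D>i$, the decoder corrects every error of $\TC(D,i)$ of weight at most $cL^{i/2}$.
\end{prop}

\begin{proof}
We first transfer Dotterrer's inequality to the lattice $\Z^D$.
Embed the path $[0,N]$ in $[0,1]^N$ by $u\mapsto1^u0^{N-u}$.
Send each vertex of the cube to its Hamming weight, each edge to the edge joining the weights of its ends, and all other cells to 0.
This map commutes with $\partial$ and is a left inverse of the embedding.
Its $D$-th tensor power carries a filling in $[0,1]^{ND}$ to a filling in $[0,N]^D$ with no more cells, as required.

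By the lifting argument of Proposition~\ref{prop:hyp}, a minimal error $y\subseteq B_T(q,2t)$ with $t+1<L/2$ thus satisfies $|y|\leq c_{i-1}|\sigma(y)|^{i/(i-1)}$.
Let $x$ be a minimal error of weight $w$, with $1\leq w\leq cL^{i/2}$, and repeat the proof of Lemma~\ref{lemma:growth}.
A qubit has $2i$ checks, so Eq.~\eqref{eq:growth} becomes
$|x_{k+1}|\geq|x_k|+\epsilon|x_k|^{1-1/i}$,
where $\epsilon\in(0,1]$ depends only on $i$.
Since $(1+u)^{1/i}\geq1+u/(2i)$ on $[0,1]$, the quantity $|x_k|^{1/i}$ grows by at least $\epsilon/(2i)$ at each step.
Hence $x\subseteq B_T(\sigma(x),2t-1)$ for $t=\lceil2iw^{1/i}/\epsilon\rceil$.
The condition $t+1<L/2$ holds if $c$ is small in terms of $i$.

By Lemma~\ref{lemma:stop}, the residual error $z$ lies in $B_T(x,2t+1)$.
For each set $I$ of $i$ directions, the base points of $z$ have at most $w(4t+3)^i$ distinct restrictions to $I$.
This is less than $L^i$ if $c$ is small in terms of $i$.
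So for each $I$ there is a point $v$ such that $z$ avoids the cocycle $\{c(p,I): p_j=v_j\text{ for all }j\in I\}$.
By the K\"unneth formula, these $\binom Di$ cocycles form a basis of the $i$-th cohomology of the torus.
The cycle $z$ pairs trivially with all of them, so it is a boundary.
\end{proof}

\end{document}
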